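\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{method}{Method}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\LCP}{LCP}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Solving Every $P$-Matrix Linear Complementarity Problem Using a Diagonally Shifted Modulus-Based Iteration Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The modulus-based matrix-splitting method is shown to converge for every $P$-matrix once a suitable diagonal shift is added to the splitting. The same shift serves all right-hand sides and all initial vectors, and this property characterizes $P$-matrices. The worst-case speed of the best diagonal shift is also determined. For a matrix of order $n$ and condition number $\kappa\ge2$, the shifted Jacobi and Gauss-Seidel schemes attain a convergence factor $\varrho$ with $1-\varrho\ge\kappa^{-O(n)}$. They also attain $1-\varrho\ge\exp(-\exp(O(\kappa\log\kappa)))$, whatever the order and sparsity of the matrix. For grid matrices the second bound improves to a single exponential. Two families of test problems show that the first bound is sharp up to the constant in the exponent when $\kappa\ge n^5$, and that the second is sharp up to the factor $\log\kappa$.
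\end{abstract}

\noindent\textbf{Keywords:} Linear complementarity problem, $P$-matrix, Modulus-based method, Shifted splitting, Schur complement.

\noindent\textbf{MSC Classification:} 90C33, 65F10, 65F50

\section{Introduction}\label{sec1}

For $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem $\LCP(q,A)$ asks for $z,w\in\mathbb R^n$ with
\begin{equation}\label{eq:lcp}
w=Az+q,\qquad z\ge0,\qquad w\ge0,\qquad z^Tw=0 .
\end{equation}
It has exactly one solution for every $q$ precisely when $A$ is a $P$-matrix \cite{CPS}. The $P$-matrices are therefore the natural class on which to ask for a globally convergent method.

Pivoting and interior-point methods cover this whole class \cite{CPS,KMY}; recent complexity bounds are given in \cite{EV,MVV}. Splitting methods have much cheaper steps, but their theory is narrower. Projected relaxation was analyzed under symmetry or diagonal dominance \cite{Cryer,Mangasarian,Ahn,Pang}. The modulus method of van Bokhoven \cite{vB}, Bai's splitting version of it \cite{Bai}, and later variants such as \cite{ZY} were analyzed mainly for positive definite matrices and $H_+$-matrices. Parameter choices for $H_+$-matrices are studied in \cite{CHK}, and \cite{Review} is a recent survey. The theorems in this literature that are stated for $P$-matrices carry an additional contraction hypothesis.

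Sengar, Kumar and Deepmala \cite{SKD} proposed adding the same shift matrix to both parts of the splitting. They proved convergence for $P$-matrices under a hypothesis of this kind, tuned two scalar shifts by grid search, and left the analytical choice of nearly optimal shifts open. Their construction raises two basic questions. For which matrices does a convergent shift exist, and how fast is the best one? We answer the first question completely. We answer the second in the worst-case sense for diagonal shifts, which leave the cost of a step unchanged.

The closest earlier result concerns linear equations. Fisher and Fuller \cite{FF}, and later Ballantine \cite{Ballantine}, showed that a matrix with positive leading principal minors is stabilized by a diagonal multiplier with widely separated entries. McFadden \cite{McFadden} used separated speeds for nonlinear price dynamics, and the associated Lyapunov technique is standard in singular perturbation theory \cite{KKO}. We take the idea of separated scales from these works. Here one shift must control a nonsmooth map with $2^n$ affine pieces, uniformly in $q$. Moreover, the classical construction spends one scale on each unknown, so its rate deteriorates with $n$. We show that a number of scales depending only on the conditioning is enough, and that the resulting rate is nearly the best possible.

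Let $\kappa$ be the condition number of Definition~\ref{def:kappa}, assumed here to be at least $2$, and let $\varrho$ be the convergence factor of Definition~\ref{def:rho}. The contributions are the following.
\begin{enumerate}
\item For every $P$-matrix and every splitting, an explicit diagonal shift gives global linear convergence for all $q$. No larger class of matrices is possible. For the Jacobi and Gauss-Seidel splittings, $1-\varrho\ge\kappa^{-O(n)}$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:char}).

\item The unknowns can always be divided into $\kappa^{O(\kappa)}$ groups, each of which is strictly diagonally dominant in every Schur complement. This gives
\[
1-\varrho\ge\exp\bigl(-\exp(O(\kappa\log\kappa))\bigr)
\]
independently of $n$ (Theorem~\ref{thm:dimfree}). For grid matrices, polynomially many explicit groups suffice (Corollary~\ref{cor:grid}).

\item There are $P$-matrices on which every diagonal shift of every Jacobi, Gauss-Seidel or SOR splitting has $1-\varrho\le\kappa^{-cn}$. There are others on which every such shift has $1-\varrho\le\exp(-\exp(c\kappa))$. Here $c>0$ is an absolute constant (Theorem~\ref{thm:lower}).
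\end{enumerate}

Section~\ref{sec2} collects notation and known facts, and Section~\ref{sec3} describes the method. Section~\ref{sec4} proves the convergence results. Section~\ref{sec5} constructs the test problems and proves that these results are nearly sharp. Section~\ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

Absolute values and inequalities are taken entrywise, and $x_\pm=(|x|\pm x)/2$. The symbol $\|\cdot\|$ denotes the maximum norm and the matrix norm it induces. Thus $\|yX\|_1\le\|y\|_1\|X\|$ for a row vector $y$. The spectral radius of $X$ is $\rho(X)$. We write $A=D-L-U$, with $D$ diagonal and $L$, $U$ strictly lower and strictly upper triangular.

For index sets $S,T$, the submatrix with rows in $S$ and columns in $T$ is $A_{ST}$. The Schur complement of $A_{SS}$ is
\[
A/S=A_{S^cS^c}-A_{S^cS}A_{SS}^{-1}A_{SS^c},\qquad A/\emptyset=A .
\]
The set of diagonal matrices with diagonal entries in $[0,1]$ is $\mathcal P$. The matrix $P_S\in\mathcal P$ has ones on $S$ and zeros elsewhere.

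\begin{definition}\label{def:kappa}
A real square matrix is a $P$-matrix if each of its principal minors is positive. The condition number of a $P$-matrix is
\[
\kappa=\kappa(A)=\|A\|\max_{S\ne\emptyset}\|A_{SS}^{-1}\| .
\]
\end{definition}

The second factor is the Lipschitz constant of the solution map $q\mapsto z$; see \cite{CX} for the corresponding perturbation theory.

\begin{lemma}[\cite{CPS}]\label{lem:P}
$\LCP(q,A)$ has a unique solution for every $q$ if and only if $A$ is a $P$-matrix.
\end{lemma}

\begin{lemma}[\cite{Bai}]\label{lem:modulus}
Let $\Omega=\diag(\omega_i)$ have positive diagonal entries, let $\gamma>0$, and put
\[
F(x)=Ax_+-\Omega x_-+\tfrac{\gamma}{2}q .
\]
The formulas $z=2x_+/\gamma$, $w=2\Omega x_-/\gamma$ give a bijection between the zeros of $F$ and the solutions of \eqref{eq:lcp}.
\end{lemma}

The next lemma is known from matrix paving and from majority colorings of digraphs. We recall its short proof.

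\begin{lemma}[cf.\ \cite{BHKW,GKP}]\label{lem:paving}
Let $W\ge0$ be a square matrix with $\|W\|\le1$, and let $m\ge1$ be an integer. The indices can be partitioned into at most $m$ groups so that $\sum_{j\in G\setminus\{i\}}W_{ij}\le2/m$ for every group $G$ and every $i\in G$.
\end{lemma}

\begin{proof}
Assume that the order is at least two. Set the diagonal of $W$ to zero and increase the other entries until every row sums to one. There are finitely many partitions, so by a limiting argument we may assume that all off-diagonal entries are positive. Then $\pi W=\pi$ for some row vector $\pi>0$.

Assign the indices to $m$ groups so as to minimize the sum of $\pi_iW_{ij}$ over ordered pairs lying in a common group. The pairs that contain $i$ have total weight $2\pi_i$. Moving $i$ cannot decrease the sum, so at most $2\pi_i/m$ of this weight lies within the group of $i$. Division by $\pi_i$ gives the claim.
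\end{proof}

\section{Diagonally Shifted Modulus-Based Iteration Method}\label{sec3}

We start from the following method. In the notation of \cite{SKD}, $\Phi=\Omega_1-\Omega_2$ and $\Omega=\gamma\Omega_4$. The case $\Phi=0$ is Bai's method.

\begin{method}[\cite{SKD}]\label{meth:shift}
Let $A=M-N$, and let $\Phi\in\mathbb R^{n\times n}$ be such that $B=M+\Phi+\Omega$ is nonsingular. Given $x^{(0)}$, solve
\[
Bx^{(k+1)}=(N+\Phi)x^{(k)}+(\Omega-A)|x^{(k)}|-\gamma q
\]
for $k=0,1,\dots$, and set $z^{(k)}=(|x^{(k)}|+x^{(k)})/\gamma$.
\end{method}

Subtracting $Bx^{(k)}$ from both sides gives the equivalent form
\begin{equation}\label{eq:step}
\tfrac12B\,(x^{(k+1)}-x^{(k)})=-F(x^{(k)}).
\end{equation}
The difference quotients of $t\mapsto t_+$ lie in $[0,1]$. Hence for any $x,y$ there is $P\in\mathcal P$ with
\begin{equation}\label{eq:J}
F(x)-F(y)=J_P(x-y),\qquad J_P=AP+\Omega(I-P).
\end{equation}
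When $A$ is a $P$-matrix, $x^*$ denotes the unique zero of $F$.

\begin{definition}\label{def:rho}
The convergence factor $\varrho$ of Method~\ref{meth:shift} is the infimum of the numbers $r>0$ for which some constant $c$ satisfies
\[
\|x^{(k)}-x^*\|\le c\,r^k\|x^{(0)}-x^*\|\qquad\text{for all } q,\ x^{(0)},\ k .
\]
\end{definition}

The shifts that we propose depend on one scalar and one partition.

\begin{method}[Graded diagonal shift]\label{meth:graded}
Choose a partition $G_1,\dots,G_m$ of $\{1,\dots,n\}$ and a number $\phi>1$. Apply Method~\ref{meth:shift} with the diagonal matrix $\Phi$ defined by
\[
\Phi_{ii}=2\|A\|\,\phi^{\,j}\qquad (i\in G_j).
\]
\end{method}

The AOR splitting is
\begin{equation}\label{eq:aor}
M=\tfrac1\alpha(D-\beta L),\qquad N=M-A,\qquad \alpha>0 .
\end{equation}
It contains the Jacobi splitting $(\alpha,\beta)=(1,0)$, the Gauss-Seidel splitting $(\alpha,\beta)=(1,1)$, and the SOR splitting $\beta=\alpha$. For these splittings, a step of Method~\ref{meth:graded} needs only sparse products and one triangular solve.

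\section{Convergence Analysis}\label{sec4}

We first prove convergence for every partition whose groups are weakly coupled in the sense defined below. We then show that such a partition exists with a number of groups independent of $n$, and finally treat sparse matrices.

Let $A$ be a $P$-matrix and put
\[
K=\max\Bigl\{2,\ \kappa,\ \frac{\|M\|}{\|A\|},\ \frac{\|\Omega\|}{\|A\|},\ \|A\|\,\|\Omega^{-1}\|\Bigr\}.
\]
For the Jacobi and Gauss-Seidel splittings with the usual choice $\Omega=D$, we have $K=\max\{2,\kappa\}$.

Dividing $A,M,N,\Omega,\Phi,q$ by $\|A\|$ changes neither the iterates nor $\kappa$ and $K$. In the proofs of this section we therefore assume $\|A\|=1$. For $i\notin S$, the entry $(A/S)_{ii}$ is a quotient of principal minors. Its reciprocal is an entry of the inverse of the principal submatrix on $S\cup\{i\}$. Thus
\begin{equation}\label{eq:diag}
1/K\le(A/S)_{ii}\le1+K .
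\end{equation}

\begin{definition}
An index set $G$ is weakly coupled if
\[
\sum_{j\in G\setminus\{i\}}|(A/S)_{ij}|\le\frac{\|A\|}{2K}
\]
for every $i\in G$ and every index set $S$ disjoint from $G$.
\end{definition}

Every singleton is weakly coupled. The next lemma transfers the properties of $A$ to all the matrices $J_P$.

\begin{lemma}\label{lem:schur}
Let $\|A\|=1$, let $P\in\mathcal P$, and put $J=J_P$. For every index set $E$, the block $J_{EE}$ is nonsingular and $\|J_{EE}^{-1}\|\le2K^2$. If $G$ is weakly coupled and disjoint from $E$, then $Y=J_{GG}-J_{GE}J_{EE}^{-1}J_{EG}$ satisfies
\[
\|Y\|\le2K,\qquad \|I-tY\|\le1-\frac{t}{2K}\quad\text{for } 0\le t\le\frac1{2K}.
\]
\end{lemma}

\begin{proof}
Write $P=\diag(p_i)$. Column $i$ of $J_{EE}$ is an affine function of $p_i$ alone, and row $i$ of the adjugate of $J_{EE}$ does not involve $p_i$. Hence $\det J_{EE}$ and $P_{EE}\operatorname{adj}(J_{EE})$ are affine in each $p_i$ separately. Both are therefore the same convex combination of their values at the vertices $P=P_S$, $S\subseteq E$.

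At such a vertex the determinant equals $\det A_{SS}\prod_{i\in E\setminus S}\omega_i>0$, and $P_{EE}J_{EE}^{-1}$ equals $A_{SS}^{-1}$ padded with zeros. It follows that $\det J_{EE}>0$ for every $P$, and that
\[
R=P_{EE}J_{EE}^{-1}
\]
is a convex combination of these padded inverses. In particular $\|R\|\le K$. The identity $A_{EE}R+\Omega_{EE}(J_{EE}^{-1}-R)=I$ now gives
\[
\|J_{EE}^{-1}\|\le K+K(1+K)\le2K^2 .
\]

Next,
\[
Y=(A_{GG}-A_{GE}RA_{EG})P_{GG}+\Omega_{GG}(I-P_{GG}),
\]
and the first matrix in parentheses is a convex combination of the blocks $(A/S)_{GG}$, $S\subseteq E$. By \eqref{eq:diag}, the diagonal entries of $Y$ lie in $[1/K,1+K]$. In each row, the absolute values of the other entries sum to at most $1/(2K)$. Both bounds follow.
\end{proof}

\begin{theorem}\label{thm:main}
Let $A$ be a $P$-matrix, let $A=M-N$ be any splitting, and let $\Omega$ be any positive diagonal matrix. Suppose that $G_1,\dots,G_m$ are weakly coupled and that $\phi\ge(3K)^7$. Then Method~\ref{meth:graded} is well defined, and for all $q$, $x^{(0)}$ and $k$,
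\[
\|x^{(k)}-x^*\|\le\phi^{m}\bigl(1-\phi^{-m-1}\bigr)^k\|x^{(0)}-x^*\| .
\]
In particular, $z^{(k)}$ converges to the solution of $\LCP(q,A)$.
\end{theorem}

\begin{proof}
Put $\varepsilon=1/\phi$, $\ell=2K^2$ and $\lambda=32K^3$. Let $E_j=G_1\cup\dots\cup G_j$ and $E_0=\emptyset$. A block of $J_P$ with disjoint row and column sets is a block of $AP$, so its norm is at most one.

\emph{Step 1: a Lyapunov function.}
Apply Lemmas~\ref{lem:P} and~\ref{lem:modulus} to $A_{E_jE_j}$. For each $x$, they give a unique point $\pi_j(x)$ that agrees with $x$ outside $E_j$ and at which $F_{E_j}$ vanishes. Thus $\pi_0(x)=x$ and $\pi_m(x)=x^*$. By \eqref{eq:J} and Lemma~\ref{lem:schur},
\begin{equation}\label{eq:lip}
\|\pi_j(x)-\pi_j(y)\|\le\ell\,\|(x-y)_{E_j^c}\| .
\end{equation}
Define
\[
e_j(x)=(x-\pi_j(x))_{G_j},\qquad V(x)=\max_{1\le j\le m}\lambda^{-j}\|e_j(x)\| .
\]
Since $\pi_{j-1}(\pi_j(x))=\pi_j(x)$, inequality \eqref{eq:lip} gives $\|\pi_{j-1}(x)-\pi_j(x)\|\le\ell\|e_j(x)\|$. Summing these bounds yields
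\begin{equation}\label{eq:tel}
\|x-\pi_j(x)\|\le2\ell\lambda^jV(x).
\end{equation}
Also $\pi_j(x^*)=x^*$, so $\|e_j(x)\|\le(1+\ell)\|x-x^*\|$. As $1+\ell\le\lambda$ and $2\ell\lambda\le\phi$, we obtain
\begin{equation}\label{eq:equiv}
V(x)\le\|x-x^*\|\le\phi^mV(x).
\end{equation}

\emph{Step 2: the residual.}
Fix $x$, and abbreviate $e_j(x)$ and $V(x)$ to $e_j$ and $V$. The vector $\pi_{j-1}(x)-\pi_j(x)$ vanishes outside $E_j$ and equals $e_j$ on $G_j$. The function $F_{E_{j-1}}$ vanishes at both of these points, and $F_{G_j}$ vanishes at the second. Eliminating the components in $E_{j-1}$ from \eqref{eq:J} gives
\[
F_{G_j}(\pi_{j-1}(x))=Y_je_j,
\]
where $Y_j$ has the form considered in Lemma~\ref{lem:schur}. The points $x$ and $\pi_{j-1}(x)$ differ only on $E_{j-1}$. Hence \eqref{eq:J} and \eqref{eq:tel} give
\begin{equation}\label{eq:res}
F_{G_j}(x)=Y_je_j+r_j,\qquad \|r_j\|\le2\ell\lambda^{j-1}V=\frac{\lambda^jV}{8K}.
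\end{equation}
In particular, $\|F_{G_j}(x)\|\le3K\lambda^jV$.

\emph{Step 3: the increment.}
Let $H$ be the diagonal matrix equal to $\varepsilon^j$ on $G_j$, and let $Q=(M+\Omega)/2$. Then $B/2=H^{-1}(I+HQ)$ and $\|HQ\|\le\varepsilon K\le1/2$, so $B$ is nonsingular. By \eqref{eq:step}, the iterate following $x$ is $x+d$, where
\[
d=-H\,(F(x)+Qd).
\]
Since $\varepsilon\lambda\le1$, we have $\|d\|\le2\|HF(x)\|\le6K\varepsilon\lambda V$. Consequently, for every $j\ge1$,
\begin{equation}\label{eq:inc}
\|Qd\|\le6K^2\varepsilon\lambda^jV,\qquad \|d_{G_j}\|\le4K(\varepsilon\lambda)^jV .
\end{equation}

\emph{Step 4: decrease of $V$.}
From the definition of $e_j$ and \eqref{eq:res},
\[
e_j(x+d)=(I-\varepsilon^jY_j)e_j-\varepsilon^j\bigl(r_j+(Qd)_{G_j}\bigr)-\bigl(\pi_j(x+d)-\pi_j(x)\bigr)_{G_j}.
\]
By \eqref{eq:lip} and \eqref{eq:inc}, the last term has norm at most
\[
4K\ell(\varepsilon\lambda)^{j+1}V=256K^6\varepsilon\cdot\varepsilon^j\lambda^jV .
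\]
Lemma~\ref{lem:schur} therefore gives
\[
\lambda^{-j}\|e_j(x+d)\|\le\Bigl[1-\varepsilon^j\Bigl(\frac1{2K}-\frac1{8K}-6K^2\varepsilon-256K^6\varepsilon\Bigr)\Bigr]V .
\]
Here $(6K^2+256K^6)\varepsilon\le257/(2187K)\le1/(8K)$. Thus
\[
V(x+d)\le\Bigl(1-\frac{\varepsilon^m}{4K}\Bigr)V\le(1-\phi^{-m-1})V,
\]
and \eqref{eq:equiv} completes the proof.
\end{proof}

Taking singletons as the groups gives the characterization announced in the introduction.

\begin{corollary}\label{cor:char}
For $A\in\mathbb R^{n\times n}$ the following are equivalent.
\begin{enumerate}
\item $A$ is a $P$-matrix.
\item For every splitting, every positive diagonal $\Omega$ and all sufficiently large $\phi$, Method~\ref{meth:shift} with
\[
\Phi=2\|A\|\diag(\phi,\phi^2,\dots,\phi^n)
\]
converges, for every $q$, to a limit independent of $x^{(0)}$.
\item For some splitting, some positive diagonal $\Omega$ and some real matrix $\Phi$, Method~\ref{meth:shift} converges, for every $q$, to a limit independent of $x^{(0)}$.
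\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} shows that (1) implies (2), and (2) clearly implies (3). Under (3), the limit is a zero of $F$ by \eqref{eq:step}. It is the only zero, because every zero is a fixed point of the iteration. Lemmas~\ref{lem:modulus} and~\ref{lem:P} give (1).
\end{proof}

\begin{remark}\label{rem:old}
The $P$-matrix theorem of \cite[Theorem~4.1]{SKD} assumes $\rho(|X_1|+|X_2|)<1$, where $X_1=B^{-1}(N+\Phi)$ and $X_2=B^{-1}(\Omega-A)$. This hypothesis cannot lead to Corollary~\ref{cor:char}. To see why, put
\[
Z=(\Omega+A)^{-1}(\Omega-A)=(I-X_1)^{-1}X_2 .
\]
The hypothesis provides $v>0$ with $(|X_1|+|X_2|)v<v$, and then $|Z|v\le(I-|X_1|)^{-1}|X_2|v<v$. So $\rho(|Z|)<1$, and a positive diagonal similarity brings the spectral norm of $Z$ below one. The same similarity gives $\Omega^{-1}A$ a positive definite symmetric part. Hence $A$ has a positive diagonal Lyapunov matrix, and all its eigenvalues have positive real part. This conclusion does not depend on the shift, and it fails for the $P$-matrix in Example~\ref{ex:scalar}.
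\end{remark}

We next remove the dependence on $n$. A group must be weakly coupled in exponentially many Schur complements at once. The following lemma reduces this requirement to a condition on one nonnegative matrix. Its proof is a truncation argument in the spirit of Gehring's lemma \cite{Gehring}. It plays the role that decay estimates for inverses \cite{DMS} play for band matrices, but it needs no sparsity.

\begin{lemma}\label{lem:local}
Let $W=\sum_{k\ge1}\bigl(|A|/(2\|A\|)\bigr)^k$. An index set $G$ is weakly coupled if
\begin{equation}\label{eq:Wcond}
\sum_{j\in G\setminus\{i\}}W_{ij}\le(2K)^{-4\kappa-2}\qquad\text{for all } i\in G .
\end{equation}
\end{lemma}

\begin{proof}
With $\|A\|=1$ we have $|A|+W|A|=2W$. Fix $i\in G$ and a set $S$ disjoint from $G$. Let $a$ and $\mu$ be the $i$th rows of $A$ and $W$. Let $y$ be the row vector $a_SA_{SS}^{-1}$, padded with zeros. Then $\|y\|_1\le\kappa$. The vector $a-yA$ vanishes on $S$ and equals the $i$th row of $A/S$ outside $S$.

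For $t\ge1$ write $y=y'+y''$, where $y'_j$ is the point of $[-t\mu_j,t\mu_j]$ nearest to $y_j$. The support of $y''$ is $T=\{j:|y_j|>t\mu_j\}\subseteq S$. Put
\[
g(t)=\|y''\|_1=\sum_j(|y_j|-t\mu_j)_+ .
\]
The vector $r=a-y'A$ satisfies
\[
|r|\le|a|+t\mu|A|\le2t\mu .
\]
Since $r-y''A=a-yA$ vanishes on $T$, we have $y''_T=r_TA_{TT}^{-1}$. Therefore
\[
g(t)\le2\kappa t\sum_{j\in T}\mu_j .
\]
The function $g$ is continuous and piecewise linear, with right derivative $-\sum_{j\in T}\mu_j$. The last inequality thus says that $t^{1/(2\kappa)}g(t)$ is nonincreasing on $[1,\infty)$. Hence $g(t)\le\kappa t^{-1/(2\kappa)}$.

Take $t=(2K)^{4\kappa}$. Using $a-yA=r-y''A$ and \eqref{eq:Wcond}, we find
\[
\sum_{j\in G\setminus\{i\}}|(A/S)_{ij}|\le2t\sum_{j\in G\setminus\{i\}}\mu_j+g(t)\le\frac{2+\kappa}{4K^2}\le\frac1{2K}. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:dimfree}
Let $A$ be a $P$-matrix of any order, let $A=M-N$ be any splitting, and let $\Omega$ be any positive diagonal matrix. There is a positive diagonal shift with
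\[
m\le\min\{n,\ (2K)^{4\kappa+3}\}
\]
distinct diagonal entries for which $1-\varrho\ge(3K)^{-7(m+1)}$.
\end{theorem}

\begin{proof}
The matrix $W$ of Lemma~\ref{lem:local} satisfies $\|W\|\le1$. Lemma~\ref{lem:paving} gives a partition satisfying \eqref{eq:Wcond} with at most
\[
\lceil2(2K)^{4\kappa+2}\rceil\le(2K)^{4\kappa+3}
\]
groups. After empty groups are discarded, at most $n$ remain. Apply Theorem~\ref{thm:main} with $\phi=(3K)^7$.
\end{proof}

The prefactor $\phi^m$ in Theorem~\ref{thm:main} is then also bounded independently of $n$. For sparse matrices the partition can be read off from the undirected graph of $A$.

\begin{corollary}\label{cor:grid}
Let $r=\lceil(4\kappa+2)\log_2(2K)\rceil$. Theorem~\ref{thm:main} applies to every partition in which distinct indices of the same group have graph distance greater than $r$. In particular, suppose that the unknowns are indexed by points of $\mathbb Z^d$ and that $a_{ij}=0$ whenever $\|i-j\|>1$. Then the residue classes modulo $r+1$ may be used as groups, so that $m\le(r+1)^d$.
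\end{corollary}

\begin{proof}
Only the powers $k>r$ in the series for $W$ contribute to the sum in \eqref{eq:Wcond}. That sum is therefore at most $2^{-r}\le(2K)^{-4\kappa-2}$.
\end{proof}

\section{Worst-Case Analysis}\label{sec5}

This section shows that the bounds of Section~\ref{sec4} reflect the true behavior of diagonal shifts. We use the following necessary condition throughout.

\begin{lemma}\label{lem:nec}
Let $A$ be a $P$-matrix. For every index set $S$, each zero $s\in\mathbb C$ of $\det(sB/2+J_{P_S})$ satisfies $|1+s|\le\varrho$.
\end{lemma}

\begin{proof}
Choose $q$ so that $x^*$ equals $1$ on $S$ and $-1$ elsewhere. Near $x^*$ the iteration is affine, with matrix $X=I-2B^{-1}J_{P_S}$. For fixed $k$, letting $x^{(0)}\to x^*$ in Definition~\ref{def:rho} gives $\|X^k\|\le cr^k$. Hence $\rho(X)\le\varrho$. The numbers $1+s$ are the eigenvalues of $X$.
\end{proof}

\subsection{Test Problems}

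The first example shows that the two scalar shifts tuned in \cite{SKD} cannot replace a diagonal shift.

\begin{example}[Failure of scalar shifts]\label{ex:scalar}
The matrix
\[
A=\begin{pmatrix}1&2&0&0\\0&1&2&0\\0&0&1&2\\-2&0&0&1\end{pmatrix}
\]
has determinant $17$, and its other principal minors equal $1$. Two of its eigenvalues have real part $1-\sqrt2$. Take any splitting \eqref{eq:aor}, any $\Omega=\omega I$ with $\omega>0$, and any shift $\Phi=\phi_1I-\phi_2L$. Then $B/2=\Delta I-bL$ with real $\Delta\ne0$ and $b$.

Suppose that $\varrho<1$. Lemma~\ref{lem:nec} with $S=\emptyset$ gives $\Delta>0$. With $S=\{1,2,3,4\}$ it places all zeros of $(1+s\Delta)^4+16(1+bs)$ in the open left half-plane. In the variable $u=s\Delta$, this polynomial is $u^4+4u^3+6u^2+cu+17$ for some real $c$. The Routh--Hurwitz criterion requires $24c>c^2+272$, which is impossible. So $\varrho\ge1$ for all these parameter choices.
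\end{example}

The other test problems are built from weighted networks, as in the reductions of stochastic and discounted games to $P$-matrix problems \cite{GR,JS}. A network has $\nu$ states. From each state there is at most one default arc and at most one alternative arc, each with a weight in $[0,1]$. Let $T_0$ and $T_1$ be the weighted adjacency matrices of the default and alternative arcs. For a diagonal matrix $P$, possibly complex, put $T_P=T_0+P(T_1-T_0)$. The associated matrix of order $n=2\nu$ is
\begin{equation}\label{eq:net}
A=\begin{pmatrix}I&-C\\-I&I\end{pmatrix},\qquad C=(T_1-T_0)(I-T_0)^{-1}.
\end{equation}
It has unit diagonal and is consistently ordered. We shall use the identity
\begin{equation}\label{eq:IPC}
I-PC=(I-T_P)(I-T_0)^{-1}.
\end{equation}

\begin{lemma}\label{lem:netP}
Suppose that $I-T_P$ is nonsingular with $\|(I-T_P)^{-1}\|\le\Gamma$ for all $P\in\mathcal P$, and that $\|(I-T_0)^{-1}\|\le\Gamma_0$, where $\Gamma,\Gamma_0\ge1$. Then \eqref{eq:net} is a $P$-matrix and $\kappa\le18\Gamma_0\Gamma$.
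\end{lemma}

\begin{proof}
Consider the principal submatrix with index sets $S_1$ and $S_2$ in the two blocks, and put $P=P_{S_1\cap S_2}$. Block elimination shows that its determinant is $\det(I-PC)$. By \eqref{eq:IPC}, $\det(I-tPC)$ does not vanish for $0\le t\le1$. Hence this determinant is positive.

Let $(x,y)$ solve the linear system with this submatrix and a right-hand side $(f,g)$ of norm at most one. After padding with zeros,
\[
x=f+P_{S_1}Cy,\qquad y=g+Pf+PCy .
\]
By \eqref{eq:IPC}, $Cy=(T_1-T_0)(I-T_P)^{-1}(g+Pf)$, so $\|Cy\|\le4\Gamma$. Thus $\|x\|,\|y\|\le6\Gamma$. Finally, $\|A\|\le3\Gamma_0$.
\end{proof}

In the next two examples, $0<\delta<1$ and $\theta=1-\delta$.

\begin{example}[Path network]\label{ex:path}
The states are $1,\dots,\nu$. The default arc from $i<\nu$ leads to $i+1$ with weight $1$, and state $\nu$ has no default arc. The alternative arc from every state leads to state $1$ with weight $\theta$. For $P\in\mathcal P$ we have $\|T_P\|\le1$ and $\|T_P^\nu\|\le\theta$. Lemma~\ref{lem:netP} applies with $\Gamma=\Gamma_0=\nu/\delta$ and gives $\kappa\le18\nu^2/\delta^2$.
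\end{example}

\begin{example}[Routing network]\label{ex:route}
Let $h\ge4$. The $2^h$ binary words of length $h$ are called ports. Each port $a$ is paired with the port $\bar a$ obtained by changing its last letter. The states are the pairs $(a,\xi)$, where $a$ is a port and $\xi$ is a nonempty binary word of length at most $h$. The state $(a,0)$ is the entrance of $a$. The arcs are as follows.
\begin{itemize}
\item If $\xi$ has length less than $h$, the alternative arc from $(a,\xi)$ leads to $(a,\xi0)$ with weight $1$. If $\xi$ has length $h$, it leads to the entrance of the port $\xi$ with weight $\theta$.
\item Let $\xi$ have length less than $h$, possibly zero. The default arc from $(a,\xi0)$ leads to $(a,\xi1)$ with weight $1$. The default arc from $(a,\xi1)$ leads to the entrance of $\bar a$ with weight $\theta$.
\end{itemize}
Every walk with $2h$ arcs contains an arc of weight $\theta$, and so does every walk consisting of two default arcs. Lemma~\ref{lem:netP} applies with $\Gamma=2h/\delta$ and $\Gamma_0=2/\delta$ and gives $\kappa\le72h/\delta^2$.
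\end{example}

\subsection{Restrictions on a Convergent Shift}

Let $A$ be a matrix covered by Lemma~\ref{lem:netP}. Take a splitting \eqref{eq:aor} with $0\le\beta\le\alpha$, any positive diagonal $\Omega$, and any real diagonal $\Phi$ for which $B$ is nonsingular. Then
\[
\frac B2=\begin{pmatrix}\diag(\Delta_i)&0\\-bI&\diag(\Delta_i')\end{pmatrix},\qquad b=\frac{\beta}{2\alpha}\in[0,\tfrac12].
\]
For a state $i$ and a set $X$ of states, define
\[
p_i(s)=\frac{1+bs}{(1+s\Delta_i)(1+s\Delta_i')},\qquad \sigma_i=\Delta_i+\Delta_i'-b,
\]
\[
u_X(s)=1-\prod_{i\in X}p_i(s),\qquad \sigma_X=\sum_{i\in X}\sigma_i .
\]
From here on, all constants implied by $O(\cdot)$ are absolute.

\begin{lemma}\label{lem:restrict}
If $\varrho<1$, then the following hold.
\begin{enumerate}
\item For every state $i$, $\ 1/2\le\sigma_i\le3\kappa/(1-\varrho)^2$.
\item On the disc $\sigma_X|s|\le1/4$, the function $u_X$ is analytic and $u_X(s)=\sigma_Xs\,(1+O(\sigma_X|s|))$.
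\item Let $S$ be any set of states, called the active states, and let $\re s>0$. Let $P$ be diagonal with entries $p_i(s)$ on $S$ and zeros elsewhere. Then $v=T_Pv$ implies $v=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every zero in Lemma~\ref{lem:nec} satisfies $\re s<0$ and $1-\varrho\le|s|<2$. Apply that lemma with the first block as the index set. The matrix is then triangular, and the zeros are $-1/\Delta_i$ and $-\omega_{\nu+i}/\Delta_i'$. Hence
\[
1/2<\Delta_i\le1/(1-\varrho),\qquad \Delta_i'>0 .
\]

Next take as the index set the two copies of a set $S$ of states. Expand the determinant along the columns outside this index set, first in the second block and then in the first. The factor that remains is
\begin{equation}\label{eq:factor}
\det\Bigl(\diag\bigl((1+s\Delta_i)(1+s\Delta_i')\bigr)_{i\in S}-(1+bs)C_{SS}\Bigr).
\end{equation}
It has no zero with $\re s>0$. Together with \eqref{eq:IPC}, this proves (3).

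For $S=\{i\}$, the factor \eqref{eq:factor} is a quadratic with positive leading coefficient. The product of its zeros is $(1-c_{ii})/(\Delta_i\Delta_i')$, and it lies in $[(1-\varrho)^2,4]$. Since $1-c_{ii}\le\|A\|\le\kappa$, we get $\Delta_i'\le2\kappa/(1-\varrho)^2$. This gives the upper bound in (1).

If $c_{ii}\le0$, the same product gives $\Delta_i\Delta_i'\ge1/4$. If $c_{ii}>0$, positivity of the quadratic at $s=-2$ gives $(1-2\Delta_i)(1-2\Delta_i')>0$, so $\Delta_i'>1/2$. In both cases $\Delta_i+\Delta_i'\ge1\ge2b$. Therefore $\sigma_i\ge(\Delta_i+\Delta_i')/2\ge1/2$, which completes (1).

The last inequalities also give $b,\Delta_i,\Delta_i'\le2\sigma_i$. Hence $\log p_i(s)=-\sigma_is+O(\sigma_i^2|s|^2)$ for $\sigma_i|s|\le1/4$. Summing over $X$ and exponentiating proves (2).
\end{proof}

The next lemma will show that three comparable time scales in one feedback loop cause instability.

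\begin{lemma}\label{lem:rouche}
Let $\tau_1\ge\tau_2\ge\tau_3>0$ and $\eta,\delta'>0$. Let $f$ be analytic on the closed disc $\tau_1|s|\le\eta$, and suppose that on this disc
\[
|f(s)-\delta'-\tau_1\tau_2\tau_3s^3|\le\tfrac1{10}\bigl(\delta'+\tau_1\tau_2\tau_3|s|^3\bigr).
\]
If $f$ has no zero with $\re s>0$ in the disc, then $(\tau_3/\tau_1)^2\le8\delta'/\eta^3$.
\end{lemma}

\begin{proof}
Otherwise $r=(\delta'/(\tau_1\tau_2\tau_3))^{1/3}$ satisfies $2r\tau_1\le\eta$. Substitute $s=re^{\mathrm i\pi/3}\zeta$. On the circle $|\zeta-1|=1/4$,
\[
\Bigl|\frac{f(s)}{\delta'}-(1-\zeta^3)\Bigr|\le\frac{1+(5/4)^3}{10}<\frac{35}{64}\le|1-\zeta^3| .
\]
Rouch\'e's theorem gives a zero with $|\zeta-1|<1/4$. This zero has $\re s>r/4$, a contradiction.
\end{proof}

\subsection{Sharpness of the Convergence Bounds}

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ with the following properties.
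\begin{enumerate}
\item For every even $n\ge n_0$ and every $\kappa_0\ge n^5$, there is a $P$-matrix of order $n$ with $\kappa\le\kappa_0$ for which
\[
1-\varrho\le\kappa_0^{-cn}.
\]
\item For every $\kappa_0\ge n_0$, there is a $P$-matrix with $\kappa\le\kappa_0$ for which
\[
1-\varrho\le\exp(-\exp(c\kappa_0)).
\]
\end{enumerate}
In each case the bound holds for all splittings \eqref{eq:aor} with $0\le\beta\le\alpha$, all positive diagonal $\Omega$, and all real diagonal shifts $\Phi$ for which $B$ is nonsingular.
\end{theorem}

\begin{proof}
We may assume $\varrho<1$. Let $\eta\le1/4$ be an absolute constant, small enough that all the terms $O(\eta)$ below have modulus at most $1/10$. Let $\delta\le\delta_0:=\eta^6/256$. For $\delta'\le2\delta$, the conclusion of Lemma~\ref{lem:rouche} then implies
\begin{equation}\label{eq:gap}
\tau_3\le\delta^{1/4}\tau_1 .
\end{equation}

\emph{Proof of (1).} Use Example~\ref{ex:path} with $\nu=n/2$. Activate any three states. Let $\tau_1\ge\tau_2\ge\tau_3$ be their values of $\sigma_i$, and let $u_1,u_2,u_3$ be the corresponding functions $1-p_i$. The equation $v=T_Pv$ reads
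\[
v_i=P_{ii}\theta v_1+(1-P_{ii})v_{i+1},\qquad v_{\nu+1}=0 .
\]
By backward substitution, it has a solution with $v_1=1$ whenever $1=\theta(1-u_1u_2u_3)$. Hence Lemma~\ref{lem:restrict}(3) shows that $f=\delta+\theta u_1u_2u_3$ has no zero with $\re s>0$. On the disc $\tau_1|s|\le\eta$, Lemma~\ref{lem:restrict}(2) gives
\[
f(s)=\delta+\tau_1\tau_2\tau_3s^3(1+O(\eta)).
\]
Thus \eqref{eq:gap} holds for every triple of states.

Sort the numbers $\sigma_i$ and apply \eqref{eq:gap} to consecutive triples. This gives
\[
\min_i\sigma_i\le\delta^{(\nu-2)/8}\max_i\sigma_i .
\]
By Lemma~\ref{lem:restrict}(1),
\[
(1-\varrho)^2\le6\kappa\,\delta^{(\nu-2)/8}.
\]
Take $\delta=\kappa_0^{-1/4}$. For large $n$ we have $\delta\le\delta_0$ and $\kappa\le18\nu^2\kappa_0^{1/2}\le\kappa_0$. The last display then proves (1).

\emph{Proof of (2).} Use Example~\ref{ex:route} with $\delta=\delta_0$.

\emph{Step 1: equations at the entrances.}
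For ports $a$ and $j$, let $X(a,j)$ consist of the $h$ states $(a,\xi)$ in which $\xi$ is a nonempty prefix of $j$. Say that $a$ is steered to $j$ if the active states with first component $a$ are exactly those in $X(a,j)$. Say that $a$ is idle if no state with first component $a$ is active.

The arcs of weight $1$ form an acyclic graph, and all other arcs end at entrances. Hence values $v_a$ at the entrances extend uniquely to a vector that satisfies $v=T_Pv$ at all other states. Suppose that $a$ is steered to $j$, and let $\xi$ be a proper prefix of $j$, possibly empty. Exactly one state $i\in\{(a,\xi0),(a,\xi1)\}$ is active. The value at $(a,\xi0)$ is therefore
\[
p_i(T_1v)_i+(1-p_i)\theta v_{\bar a}.
\]
Applying this to successive prefixes gives the equation at the entrance of $a$:
\[
v_a=\theta\bigl((1-u)v_j+uv_{\bar a}\bigr),\qquad u=u_{X(a,j)}(s).
\]
For an idle port the equation is $v_a=\theta v_{\bar a}$. In terms of $y_a=1-v_a$, these equations become
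\begin{equation}\label{eq:ports}
y_a=\delta+\theta\bigl((1-u)y_j+uy_{\bar a}\bigr)\quad\text{(steered)},\qquad
y_a=\delta+\theta y_{\bar a}\quad\text{(idle)}.
\end{equation}

\emph{Step 2: a greedy matching.}
Initially call all $2^{h-1}$ pairs $\{a,\bar a\}$ unused, and put $r=2^{h-2}$. For $t=1,\dots,r$, choose ports $a_t$ and $j_t$ from two different unused pairs so that
\[
\tau_t=\sigma_{X(a_t,j_t)}
\]
is as large as possible. Then mark both pairs as used. Clearly $\tau_1\ge\dots\ge\tau_r$. We claim that
\begin{equation}\label{eq:claim}
\tau_{t+2}\le\delta^{1/4}\tau_t\qquad(1\le t\le r-3).
\end{equation}
The proof involves only pairs that are unused before step $t$. We may therefore write it for $t=1$.

\emph{Step 3: a feedback loop.}
For $k=1,2,3$, steer $a_k$ to $j_k$, steer $\bar a_k$ to $a_{k+1}$, and steer $j_k$ to $a_1$. Leave all other ports idle. Each of these nine connections joins two different pairs, so its value of $\sigma_X$ is at most $\tau_1$. On the disc $\tau_1|s|\le\eta$, all nine functions $u$ are therefore analytic and $O(\eta)$.

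On each pair with two idle ports take $y=1$, which solves \eqref{eq:ports} there. In particular $y_{a_4}=1$. In the equations for $j_1,j_2,j_3$, provisionally replace $y_{a_1}$ by zero. Eliminating $y_{\bar j_k}$ gives
\[
y_{j_k}=\delta\,\frac{1+\theta u}{1-\theta^2u}=\delta(1+O(\eta)),\qquad u=u_{X(j_k,a_1)} .
\]
Now put $u=u_{X(a_k,j_k)}$ and $\bar u=u_{X(\bar a_k,a_{k+1})}$. Eliminating $y_{\bar a_k}$ gives
\begin{align*}
y_{a_k}&=\frac{\delta+\theta(1-u)y_{j_k}+\theta u\delta+\theta^2u(1-\bar u)y_{a_{k+1}}}{1-\theta^2u\bar u}\\
&=2\delta(1+O(\eta))+\tau_ks\,(1+O(\eta))\,y_{a_{k+1}} .
\end{align*}
Using this for $k=3,2,1$ expresses $y_{a_1}$ as an analytic function
\[
f(s)=2\delta(1+O(\eta))+\tau_1\tau_2\tau_3s^3(1+O(\eta)).
\]
If $f(s)=0$, the provisional replacement was exact. All equations \eqref{eq:ports} then hold, and $v=T_Pv$ has a solution with $v_{a_1}=1$. By Lemma~\ref{lem:restrict}(3), this cannot happen when $\re s>0$. Lemma~\ref{lem:rouche} with $\delta'=2\delta$ now gives \eqref{eq:claim}.

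\emph{Step 4: the bound.}
Apply \eqref{eq:claim} for $t=1,3,\dots,r-3$ to obtain $\tau_{r-1}\le\delta_0^{(r-2)/8}\tau_1$. Each $\tau_t$ is a sum of $h$ numbers $\sigma_i$. Lemma~\ref{lem:restrict}(1) therefore gives
\[
(1-\varrho)^2\le6\kappa\,\delta_0^{(2^{h-2}-2)/8},\qquad \kappa\le72h/\delta_0^2 .
\]
For large $\kappa_0$, the choice $h=\lfloor\delta_0^2\kappa_0/72\rfloor$ proves (2).
\end{proof}

\begin{remark}
For the Jacobi or Gauss-Seidel splitting with $\Omega=D$, Theorems~\ref{thm:dimfree} and~\ref{thm:lower} can be read together as follows. Consider the smallest value of $1/(1-\varrho)$ obtainable with convergent diagonal shifts, and take its supremum over $P$-matrices with condition number at most $\kappa$. For large even order $n$ and $\kappa\ge n^5$, this supremum is $\kappa^{\Theta(n)}$. With no restriction on the order it is still finite, and for large $\kappa$ it lies between $\exp(\exp(c\kappa))$ and $\exp(\exp(O(\kappa\log\kappa)))$.
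\end{remark}

\section{Conclusions and Future Work}\label{sec6}

A diagonal shift extends the modulus-based matrix-splitting method to all $P$-matrices, that is, to every matrix for which the complementarity problem is uniquely solvable for all $q$. The shift does not depend on $q$ and does not change the sparsity of the linear systems. It can be chosen so that the convergence factor is bounded away from one independently of the dimension. Its worst-case dependence on the order and on the condition number is nearly the best that any diagonal shift can achieve.

These are worst-case results. The constants have not been optimized, and the shifts of Theorem~\ref{thm:main} are far too conservative for matrices to which the classical theory already applies. The results do not give a polynomial-time algorithm for $P$-matrix problems, and they do not identify the best shift for an individual matrix.

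Two questions remain open. The first is whether the factor $\log\kappa$ separating Theorems~\ref{thm:dimfree} and~\ref{thm:lower}(2) can be removed. The second concerns nondiagonal shifts, which Theorem~\ref{thm:lower} does not cover in general: we do not know whether every $P$-matrix has such a shift with $1/(1-\varrho)$ bounded by a polynomial in $n$ and $\kappa$.

\begin{thebibliography}{99}

\bibitem{CPS} Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. SIAM, Philadelphia (2009)

\bibitem{KMY} Kojima, M., Megiddo, N., Ye, Y.: An interior point potential reduction algorithm for the linear complementarity problem. Math. Program. \textbf{54}, 267--279 (1992)

\bibitem{EV} E.-Nagy, M., V\'egh, L.A.: Handicap reduction for linear complementarity problems. arXiv:2605.10701 (2026)

\bibitem{MVV} Ma, H., V\'egh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)

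\bibitem{Cryer} Cryer, C.W.: The solution of a quadratic programming problem using systematic overrelaxation. SIAM J. Control \textbf{9}, 385--392 (1971)

\bibitem{Mangasarian} Mangasarian, O.L.: Solution of symmetric linear complementarity problems by iterative methods. J. Optim. Theory Appl. \textbf{22}, 465--485 (1977)

\bibitem{Ahn} Ahn, B.H.: Solution of nonsymmetric linear complementarity problems by iterative methods. J. Optim. Theory Appl. \textbf{33}, 175--185 (1981)

\bibitem{Pang} Pang, J.-S.: Necessary and sufficient conditions for the convergence of iterative methods for the linear complementarity problem. J. Optim. Theory Appl. \textbf{42}, 1--17 (1984)

\bibitem{vB} van Bokhoven, W.M.G.: Piecewise-linear modelling and analysis. PhD thesis, Technische Hogeschool Eindhoven (1981)

\bibitem{Bai} Bai, Z.-Z.: Modulus-based matrix splitting iteration methods for linear complementarity problems. Numer. Linear Algebra Appl. \textbf{17}, 917--933 (2010)

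\bibitem{ZY} Zheng, N., Yin, J.-F.: Accelerated modulus-based matrix splitting iteration methods for linear complementarity problem. Numer. Algorithms \textbf{64}, 245--262 (2013)

\bibitem{CHK} Cvetkovi\'c, L., Hadjidimos, A., Kosti\'c, V.: On the choice of parameters in MAOR type splitting methods for the linear complementarity problem. Numer. Algorithms \textbf{67}, 793--806 (2014)

\bibitem{Review} Kumar, B., Sengar, A.K.S., Deepmala: Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: a review. arXiv:2611.23948 (2026)

\bibitem{SKD} Sengar, A.K.S., Kumar, B., Deepmala: Solving large-scale sparse linear complementarity problems using a relaxed shifted matrix-splitting modulus-based iteration method. arXiv:2609.11949 (2026)

\bibitem{FF} Fisher, M.E., Fuller, A.T.: On the stabilization of matrices and the convergence of linear iterative processes. Proc. Cambridge Philos. Soc. \textbf{54}, 417--425 (1958)

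\bibitem{Ballantine} Ballantine, C.S.: Stabilization by a diagonal matrix. Proc. Amer. Math. Soc. \textbf{25}, 728--734 (1970)

\bibitem{McFadden} McFadden, D.: On Hicksian stability. In: Wolfe, J.N. (ed.) Value, Capital, and Growth. Edinburgh University Press, Edinburgh (1968)

\bibitem{KKO} Kokotovi\'c, P., Khalil, H.K., O'Reilly, J.: Singular Perturbation Methods in Control: Analysis and Design. Academic Press, London (1986)

\bibitem{CX} Chen, X., Xiang, S.: Perturbation bounds of P-matrix linear complementarity problems. SIAM J. Optim. \textbf{18}, 1250--1265 (2007)

\bibitem{BHKW} Berman, K., Halpern, H., Kaftal, V., Weiss, G.: Matrix norm inequalities and the relative Dixmier property. Integral Equations Operator Theory \textbf{11}, 28--48 (1988)

\bibitem{GKP} Gir\~ao, A., Kittipassorn, T., Popielarz, K.: Generalized majority colourings of digraphs. Combin. Probab. Comput. \textbf{26}, 850--855 (2017)

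\bibitem{Gehring} Gehring, F.W.: The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. Acta Math. \textbf{130}, 265--277 (1973)

\bibitem{DMS} Demko, S., Moss, W.F., Smith, P.W.: Decay rates for inverses of band matrices. Math. Comp. \textbf{43}, 491--499 (1984)

\bibitem{GR} G\"artner, B., R\"ust, L.: Simple stochastic games and P-matrix generalized linear complementarity problems. In: Fundamentals of Computation Theory, LNCS 3623, pp. 209--220. Springer, Berlin (2005)

\bibitem{JS} Jurdzi\'nski, M., Savani, R.: A simple P-matrix linear complementarity problem for discounted games. In: Logic and Theory of Algorithms, LNCS 5028, pp. 283--293. Springer, Berlin (2008)

\end{thebibliography}

\end{document}
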